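# A Universal Infinite Linear Program with Two State Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct one feasible region to which the search for an optimal solution reduces for every countably infinite linear program covered by the Shadow Simplex method, provided the program has rational data and comes with bounds on its variables and on the tails of its objective. The region has fifteen variables and three equations in each period, and consecutive periods are linked by only two state variables. The given program affects only the costs. These costs, and the translation of optimal solutions back to the given program, are computed from finite information. We also prove three lower bounds for such reductions. One state variable is not enough. Moreover, programs with $d+1$ state variables cannot all be reduced to programs with $d$ if the translation is affine, or if it works in both directions.

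## 1 Introduction

In this paper, we ask how much easier a *countably infinite linear program* (CILP) becomes when only a few variables carry information from one period to the next. The Shadow Simplex method of Ghate, Sharma and Smith [8] solves a CILP through finite-dimensional projections, or *shadows*, of its feasible region. Its values converge to the optimal value, and its iterates converge when the optimal solution is unique. Later Simplex methods come with guarantees of the same kind [7, 9, 17]. The authors of [8] single out the approximation of an optimal policy as a much harder task than the approximation of the value. Their planning models link consecutive periods through a bounded number of inventories or states, so one may hope that this task is easier for such narrow programs.

Several obstacles are known when there are many optimal solutions. Finitely many data may fail to identify an optimal first decision in a Markov decision problem [4]. Finite linear programs with real coefficients have no computable solution map [12], and a computable strategy in a discounted repeated game may have no computable best response [14]. The closest result to ours is due to Neumann [15]. He showed that finding a point in a closed convex subset of the Hilbert cube, given by a list of excluded regions, is as hard as finding a path in an infinite binary tree. His result places no bound on the number of state variables. In finite dimension, Le Roux and Pauly [11] showed that the same problem becomes strictly harder with each added dimension. This suggests that the difficulty of a CILP should grow with its number of state variables.

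We show that it stops growing at two. Consider the programs of [8] with rational data, known variable bounds and known tail bounds. Theorem 3.6 reduces all of them, and all feasible bounded mixed-integer systems with finite rational rows, to the choice of costs on one fixed region with two state variables. Any method that extends the policy guarantee of [8] to every such choice of costs therefore extends it to the whole class. Theorem 4.1 shows that two cannot be replaced by one. It also shows that the reduction can be neither affine nor reversible, since either requirement makes it impossible to save even one state variable in general. Section 5 determines exactly how much computational power an optimal solution can require.

The construction borrows several ideas. The passage from a compact problem to a sequence of binary choices is standard [2]. Coding a fixed finite number of such choices by nested intervals appears in [3]. Polytopes with many vertices on a planar shadow are familiar from the Goldfarb and Klee–Minty cubes [6] and from formulations built by repeated reflection [1, 10]. We also use the polar form of a parabola [16]. The new ingredient is a period of fixed size that copies one part of the state space without weakening what can be enforced in any other part. It allows the number of undecided choices to grow forever.

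## 2 Problem Formulation, Preliminary Results and Examples

We study

$$(P)\qquad \min \sum_{j=1}^\infty c_jx_j\quad\text{subject to}\quad \sum_{j=1}^\infty a_{ij}x_j=b_i\ \ (i=1,2,\ldots),\qquad x\ge 0,$$

in the product topology. The first three assumptions collect the hypotheses of [8].

**Assumption 2.1. Feasibility and Finite Rows:** *The feasible region $F$ is non-empty, and each equation contains finitely many variables.*

**Assumption 2.2. Summable Bounds:** *There are numbers $u_j$ with $x_j\le u_j$ throughout $F$ and $\sum_j|c_j|u_j<\infty$.*

**Assumption 2.3. Extendability:** *There are increasing sequences $N_n$ and $L_n$ such that the first $N_n$ equations involve only $x_1,\ldots,x_{L_n}$, and every non-negative solution of these equations is the beginning of a point of $F$.*

The optimal set $F^*$ is then non-empty, compact and convex. Let $V$ be the optimal value and $V_n$ that of the $n$th truncation, which Shadow Simplex finds in its $n$th stage. The last assumption specifies what an algorithm is told.

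**Assumption 2.4. Presentation:** *The numbers $a_{ij},b_i,c_j,u_j$ are rational. They are supplied in a stream, together with the row supports, the integers $N_n,L_n$, and rational numbers $\tau_n\to0$ satisfying $\sum_{j>L_n}|c_j|u_j\le\tau_n$.*

From now on, a *program* is an instance of $(P)$ satisfying Assumptions 2.1–2.4. We fix a rational discount factor $0<\alpha<1$.

**Definition 2.5.** *A* staircase program with $d$ state variables *is a program whose variables form consecutive finite blocks $\xi_1,\xi_2,\ldots$, called periods, and whose constraints have the form*

$$\xi_t\in X_t,\qquad E_{t+1}\xi_{t+1}=H_t\xi_t\qquad(t\ge1).$$

*Here $X_t$ is a polytope and $H_t$ has at most $d$ rows. The* state *is $s_t=H_t\xi_t$. The program is presented period by period, and the truncation at the end of each period is extendable.*

A *finite procedure* is a Turing machine that reads streams and prints a stream. Each printed item thus depends on finitely many input items. A *description* of $x\in R^\infty$ is a stream of rationals $\hat x_{ji}$ with $|\hat x_{ji}-x_j|<2^{-i}$.

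**Definition 2.6.** *A* reduction *of one class of programs to another consists of two finite procedures. The first turns the presentation of a program in the first class into that of a program in the second, called its* image. *The second, the* decoder, *reads the original presentation and any description of any optimal solution of the image. It prints a description of an optimal solution of the original.*

*The reduction is* affine *if, for each program, the decoded point is an affine function of the given optimal solution. It is* reversible *if a third finite procedure likewise turns optimal solutions of the original into optimal solutions of the image.*

Two lemmas bring every program to a simple form. Proofs not given in the text are in Appendix A.

**Lemma 2.7.** *The set $F^*$ consists of the points of $\prod_j[0,u_j]$ that satisfy the equations of $(P)$ and the inequalities*

$$\sum_{j\le L_n}c_jx_j\le V_n+2\tau_n\qquad(n\ge1).$$

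A *demand* is a pair $(e,\sigma)$ with index $e\ge1$ and $\sigma\in\{0,1\}$. Let $\mathcal T_k$ be the set of ordered lists of demands with distinct indices, all at most $k$. It is a tree under the prefix order, with root $\emptyset$. A *demand sequence* is a sequence of lists $\pi_k\in\mathcal T_k$, $k\ge0$, each a prefix of the next. A sequence $\beta\in\{0,1\}^\infty$ *obeys* it if $\beta_e=\sigma$ for every demand $(e,\sigma)$ that occurs.

**Lemma 2.8.** *Let a non-empty set $S\subseteq\prod_j[0,u_j]$ be given by a stream of rational bounds $u_j$ and conditions. Suppose each condition is a finite disjunction of finite systems of weak rational linear inequalities in finitely many variables. Then one finite procedure produces a demand sequence, and another maps the sequences obeying it onto $S$.*

### 2.1 Examples

**Integer systems:** Integrality of a bounded variable is a finite disjunction. Lemma 2.8 therefore covers every feasible bounded mixed-integer system with finite rational rows. By Lemma 2.7, it also covers $F^*$.

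**Postponed decisions:** Let $m$ be a positive integer or $\infty$. Period $t$ has variables $x_{te}\in[0,1]$ for $e\le\min(t,m)$, with $x_{te}=x_{t-1,e}$ whenever both exist. A feasible solution is thus a point of $[0,1]^m$. Given a list $\pi=((e_1,\sigma_1),\ldots,(e_j,\sigma_j))$ with distinct indices at most $m$, and periods $n_1<\cdots<n_j$ with $n_i\ge e_i$, minimize

$$\sum_{i=1}^j\alpha^{n_i-1}(1-2\sigma_i)\,x_{n_i,e_i}.$$

Call this program $C_m(\pi,n)$. Its optimal set is the face of the cube on which the demands in $\pi$ are met. We add slack variables and use the tail bounds $\tau_t=\alpha^t/(1-\alpha)$ throughout. The resulting class is denoted $\mathcal C_m$. For finite $m$, it consists of staircase programs with $m$ state variables.

## 3 The universal program

The example stores $m$ undecided choices in $m$ state variables. Our state will instead encode a guess of the *order* in which future demands will arrive. The guesses that begin with a given list occupy a short arc of a parabola. Each time a new choice is introduced, these arcs are copied so that the new demand can be inserted at any position in the order.

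### 3.1 A single period

For real $p,q,\mu$, put

$$\langle p,q\rangle=\Big(\frac{p+q}2,\ pq\Big),\qquad h_\mu(y,z)=z-2\mu y+\mu^2.$$

The function $h_\mu$ is affine in the state $(y,z)$, and

$$h_\mu(\langle p,q\rangle)=(p-\mu)(q-\mu).\tag{1}$$

For an interval $I$, let $D(I)$ be the convex hull of the arc $\{\langle p,p\rangle:p\in I\}$. Fix $\varepsilon=1/64$.

**Definition 3.1.** *Let $Z=[\zeta-r,\zeta+r]\subseteq I=[A,B]$ with $r>0$. The* split of $I$ at $Z$ *has five affine* branches. *The two* outer *branches are $p\mapsto p-2r$ on $[A,\zeta-r]$ and $p\mapsto p+2r$ on $[\zeta+r,B]$. The three* inner *branches have domain $Z$ and are*

$$f_*(p)=\zeta+\varepsilon(p-\zeta),\qquad f_0(p)=f_*(p)-\frac r4,\qquad f_1(p)=f_*(p)+\frac r4.$$

*A branch $f$ with domain $[a,b]$ contributes one column for each of the three pairs $(p,q)=(a,a),(a,b),(b,b)$. This column has input $\langle p,q\rangle$ and output $\langle f(p),f(q)\rangle$. The period of the split leads from state $s$ to state $s'$ subject to*

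$$\lambda\ge0,\qquad\sum_{j=1}^{15}\lambda_j=1,\qquad\sum_{j=1}^{15}\lambda_j\,\mathrm{in}_j=s,\qquad s'=\sum_{j=1}^{15}\lambda_j\,\mathrm{out}_j.\tag{2}$$

**Lemma 3.2.** *Let $f$ be a branch with slope $\kappa$, and let $\mu$ belong to its domain.*

1. *The transition from $\langle\mu,\mu\rangle$ to $\langle f(\mu),f(\mu)\rangle$ is feasible using only the columns of $f$.*
2. *Every feasible transition satisfies $h_{f(\mu)}(s')\ge\kappa^2h_\mu(s)$.*
3. *Every $s\in D(I)$ has a successor, and all its successors lie in $D([A-2r,B+2r])$.*

Part 2 is the central property. It holds for every feasible transition, including those that mix branches, and it has no error term. An upper bound on $h$ can therefore be carried backward through any number of periods.

### 3.2 The feasible region

We maintain an interval $I$ and a finite tree whose nodes are lists of demands. Each node $v$ has a closed interval $Z_v$, its *zone*. Each node other than the root also has a *marker* $\mu_v\le\min Z_v$ and a *tolerance* $R_v>0$. We write $J_v=[\mu_v,\max Z_v]$ and denote concatenation of lists by juxtaposition.

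**Algorithm 3.3. Construction of the Region**

*Start with the root alone, $I=Z_\emptyset=[-1,1]$ and $s_0=(0,0)$. In stage $k=1,2,\ldots$, process the nodes $v\in\mathcal T_{k-1}$ in a fixed order of non-decreasing length, as follows.*

*(a) Append the period that splits $I=[A,B]$ at $Z_v=[\zeta-r,\zeta+r]$. Replace $I$ by $[A-2r,B+2r]$.*

*(b) For each proper descendant $vw$, create the nodes $v(k,0)w$ and $v(k,1)w$. Give these two nodes and $vw$ itself the images of the zone and marker of $vw$ under $f_0,f_1,f_*$, respectively. Give all three the tolerance $\varepsilon R_{vw}$.*

*(c) For $\sigma=0,1$, create the node $v(k,\sigma)$. Its zone is $f_\sigma(Z_v)$, its marker is the left endpoint of that zone, and its tolerance is $6\varepsilon r$.*

*(d) Replace $Z_v$ by $[\zeta-3r/8,\zeta+3r/8]$. Move the marker of $v$, and the markers and zone endpoints of all nodes outside the subtree of $v$, by the outer branches. Keep their tolerances.*

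At the end of stage $k$ the tree is $\mathcal T_k$. The *window* of a node $w$ is $[\mu_w-R_w,\mu_w+R_w]$. Let $W(k,\sigma)$ be the union, taken at the end of stage $k$, of the windows of the nodes whose last demand is $(k,\sigma)$.

**Lemma 3.4.** *The algorithm is well defined and has the following properties.*

1. *At all times, the intervals $J_w$ of the children of a node $v$ are pairwise disjoint subsets of $Z_v$, and $Z_\emptyset\subseteq I\subseteq[-6,6]$.*
2. *At all times, $|J_v|+2|Z_v|\le R_v$ for $v\ne\emptyset$.*
3. *For each $k$, the sets $W(k,0)$ and $W(k,1)$ are disjoint.*

Substituting for the states in (2) leaves fifteen variables and three equations per period. The coefficients are computable rationals of absolute value at most $36$. By Lemma 3.2(3), every truncation at the end of a period is extendable. Call the resulting region $F_U$.

### 3.3 The costs

Let $\pi=(\pi_k)$ be a demand sequence. For each $k\ge0$, consider the period $t$ of stage $k+1$ in which the node $\pi_k$ is processed. Give cost $\alpha^{t-1}$ to its six outer columns. All other costs are zero. Call the resulting staircase program $U(\pi)$. Its tail bounds are $6\alpha^t/(1-\alpha)$.

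For a feasible solution, let $y^{(e)}$ be the first coordinate of the state at the end of stage $e$.

**Proposition 3.5.** *The optimal value of $U(\pi)$ is zero. Every optimal solution has $y^{(e)}\in W(e,\sigma)$ for each demand $(e,\sigma)$ that occurs. Conversely, if $\beta$ obeys $\pi$, then some optimal solution has $y^{(e)}\in W(e,\beta_e)$ for all $e$.*

**Theorem 3.6. Universality:** *The class of all programs satisfying Assumptions 2.1–2.4 reduces to the class of programs $U(\pi)$, which have two state variables and the common feasible region $F_U$. Every optimal solution of the original program is decoded from some optimal solution of its image. The same holds with $F^*$ replaced by any set $S$ as in Lemma 2.8.*

*Proof.* Lemmas 2.7 and 2.8 produce a demand sequence $\pi$, and hence the costs of $U(\pi)$, by a finite procedure. The sets $W(e,0)$ and $W(e,1)$ are disjoint finite unions of rational closed intervals. Given an optimal solution, approximate $y^{(e)}$ with error less than half the distance between these sets, and let $\beta_e$ name the nearer one. By Proposition 3.5, $\beta$ obeys $\pi$, and every obeying sequence arises in this way. Lemma 2.8 maps these sequences onto $F^*$, or onto $S$. □

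## 4 Lower bounds for reductions

The decoder above is nonlinear, and it translates solutions in one direction only. Both features are necessary, as is the second state variable.

**Theorem 4.1. Lower Bounds:**

1. *The class $\mathcal C_\infty$ has no reduction to staircase programs with one state variable.*
2. *For every $d\ge0$, the class $\mathcal C_{d+1}$ has no affine reduction, and no reversible reduction, to staircase programs with $d$ state variables.*

*Both statements remain true for non-computable procedures, as long as each printed item depends on finitely many input items.*

The proof studies what a reduction does when demands arrive very late. Fix a reduction of $\mathcal C_m$ to staircase programs, and let $G$ be the optimal set of the image of the zero-cost program $C_m(\emptyset)$. For $x',x\in G$ with the same state in period $T$, let $x'\oplus_Tx$ follow $x'$ through period $T$ and $x$ afterward.

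**Lemma 4.2.** *There are non-empty convex sets $K_\pi$, one for each finite list $\pi$ of demands with distinct indices at most $m$, with the following properties. Here $K^{e,\sigma}$ denotes the closure of the union of the sets $K_\pi$ over all lists containing $(e,\sigma)$.*

1. *$K_\emptyset=G$ and $K_{\pi(e,\sigma)}\subseteq K_\pi$.*
2. *If $x\in K_\pi$ and $x'\in G$ have the same state in period $T$, then $x'\oplus_Tx\in K_\pi$.*
3. *On $C_m(\emptyset)$ and any description of a point of $K^{e,\sigma}$, the decoder returns a point whose $e$th coordinate is $\sigma$.*
4. *For each $e$ there is $T_e$ such that $s_T(K_\pi)\cap s_T(K_{\pi'})=\emptyset$ whenever $T\ge T_e$, $\pi$ contains $(e,0)$ and $\pi'$ contains $(e,1)$.*
5. *If the reduction is reversible, there are points $g_a$, $a\in\{0,1\}^m$, such that $g_a\in K_{(e,a_e)}$ for all $e$.*

## 5 Application to stopping rules and planning models

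Shadow Simplex approximates the optimal value with the known error bound $\tau_n$. Theorem 3.6 tells us exactly what a corresponding guarantee for decisions would require. In the next result, an oracle is a set of integers that an algorithm may query.

**Corollary 5.1.** *There is a computable demand sequence $\pi^*$ such that the following are equivalent for every oracle $X$.*

1. *$X$ computes an optimal solution of $U(\pi^*)$.*
2. *Given $t$ and a rational $\delta>0$, $X$ computes a point within $\delta$ of the projection of the optimal set of $U(\pi^*)$ onto the first $t$ periods.*
3. *$X$ computes an optimal solution of every program with a computable presentation.*
4. *$X$ computes a complete consistent extension of Peano arithmetic.*

Thus each limit point of the Shadow Simplex iterates on this one instance determines an optimal solution of every computable program. Since no computable oracle satisfies condition 4, no algorithm has a stopping rule as in condition 2, even for this instance alone.

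The universal program also fits two familiar models. The first is the resource allocation model of [8, Section 2.1]. The second adds side constraints to a Markov decision problem of the kind studied in [8, Section 5].

**Corollary 5.2.** *Theorem 3.6 remains true when the programs $U(\pi)$ are replaced by either of the following classes.*

1. *Discounted resource allocation problems with five resources and fifteen activities.*
2. *Non-stationary discounted Markov decision problems with three states, fifteen actions, a given initial distribution, and two linear side equations on the state-action probabilities of each period.*

## 6 Conclusions

Under Assumptions 2.1–2.4, finding an optimal solution is as hard with two state variables and fifteen variables per period as it is for an arbitrary CILP. Two is the least number for which this holds. For affine or reversible reductions, every additional state variable matters.

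These results concern exact optimal decisions and leave the value guarantee of [8] untouched. The reduction does not preserve optimal values or uniqueness. It is also slow: stage $k$ has at least $(k-1)!$ periods, and its coefficients vary with time. We do not know whether the number of periods can be made polynomial in $k$.

## A Proofs of Technical Results

### A.1 Proof of Lemma 2.7

Extendability gives $|V-V_n|\le\tau_n$. An optimal solution therefore has $\sum_{j\le L_n}c_jx_j\le V+\tau_n\le V_n+2\tau_n$. Conversely, letting $n\to\infty$ shows that a feasible point satisfying all these inequalities has cost at most $V$. □

### A.2 Proof of Lemma 2.8

Let $Y_1=\prod_j[0,u_j]$. Let $Y_{2e}$ and $Y_{2e+1}$ be the two closed halves of the box $Y_e$ along one coordinate. Choose that coordinate according to the depth of $e$, so that every coordinate is halved at infinitely many depths.

Call a box *excluded at step $k$* if none of its points satisfies the first $k$ conditions. Finitely many finite linear programs decide this. By compactness, a box misses $S$ exactly when it is excluded at some step.

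At step $k$, consider each $e\le k$ that has no demand yet. If some half $Y_{2e+1-\sigma}$ is excluded, append one such demand $(e,\sigma)$ to the list. This defines $\pi_k$.

Let $\beta$ obey the demands, and suppose $Y_e$ meets $S$. If $Y_{2e+\beta_e}$ missed $S$, a demand with index $e$ would eventually be issued. It would have to be $(e,\beta_e)$, so the other half would miss $S$ too, which is impossible. Hence the chain of boxes obtained from $e=1$ by repeating $e\mapsto2e+\beta_e$ always meets $S$. It shrinks to a point of the closed set $S$ and supplies a description of that point.

Finally, if $x\in S\cap Y_e$, then the demanded half of $Y_e$, if there is one, contains $x$. So some obeying sequence selects a chain of boxes containing $x$. □

### A.3 Proof of Lemma 3.2

*Part 1.* Let the domain be $[a,b]$ and write $\mu=(1-\theta)a+\theta b$. Give the three columns the weights $(1-\theta)^2$, $2\theta(1-\theta)$ and $\theta^2$. This works because $\langle p,q\rangle$ is symmetric and affine in each argument.

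*Part 2.* By (1) and (2), it suffices to show that

$$(g(p)-f(\mu))(g(q)-f(\mu))\ge\kappa^2(p-\mu)(q-\mu)\tag{3}$$

for every branch $g$ and all $p,q$ in its domain. Equality holds if $g=f$. Otherwise the images of $g$ and $f$ are disjoint intervals, so the two factors on the left have the same sign. It is then enough to prove $|g(p)-f(\mu)|\ge\kappa|p-\mu|$. Normalize to $\zeta=0$ and $r=1$.

- If both branches are outer, the distance increases by $4$.
- If exactly one is outer, let $\rho\ge1$ be the absolute value of its argument. The old distance is at most $\rho+1$. The new distance is at least $(\rho+2)-1$.
- If both are inner, then $\kappa=\varepsilon$. The new distance is at least $1/4-2\varepsilon\ge2\varepsilon\ge\varepsilon|p-\mu|$.

*Part 3.* The domains of the branches cover $I$, so part 1 and convexity give a successor. Write $[A',B']=[A-2r,B+2r]$. The set $D([A',B'])$ is defined by $h_\nu\ge0$ for all real $\nu$, together with $z-(A'+B')y+A'B'\le0$.

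If $\nu$ lies in the image of a branch, part 2 gives $h_\nu(s')\ge0$. Otherwise (1) shows that $h_\nu\ge0$ at the output of every column. At an output $\langle p,q\rangle$, the left side of the last inequality equals

$$\tfrac12\big[(p-A')(q-B')+(q-A')(p-B')\big]\le0.\qquad\square$$

### A.4 Proof of Lemma 3.4

Call two nodes *unrelated* if neither is a prefix of the other. Suppose the nesting in part 1 holds before $v$ is processed. Then unrelated nodes have disjoint intervals $J$. All points moved in step (d) lie outside the interior of $Z_v$, so that step is well defined. For a node $w$ unrelated to $v$, the whole of $J_w$ is translated by one outer branch.

The outer branches preserve order, and the three inner images are disjoint subsets of the new $Z_v$. The new $J_v$ lies between the images, under the outer branches, of the endpoints of the old one. Hence the nesting is preserved.

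Consider stage $k$ and $v\in\mathcal T_{k-1}$. Let $r$ be the half-length of $Z_v$ when $v$ is processed. Earlier in the stage, its zone, marker and tolerance are only translated or scaled together, which preserves part 2.

At that moment, the descendants $i$ levels below $v$ have disjoint zones inside $Z_v$. Each of these zones is scaled by $\varepsilon$ exactly $i$ times before its node is processed. The half-lengths at which all proper descendants are processed therefore sum to at most $r\sum_{i\ge1}\varepsilon^i=r/63$. Each such split lengthens $Z_v$ and $J_v$ by four times its half-length. So, from the processing of $v$ to the end of the stage,

$$|Z_v|\le\frac{3r}4+\frac{4r}{63}\le r,$$

and $|J_v|$ exceeds its previous value by at most $11r/8+4r/63\le2r$. Since $|Z_v|$ was $2r$ and $R_v$ is unchanged, part 2 persists for $v$.

Nodes created in step (b) inherit part 2 by scaling. Those created in step (c) satisfy it with equality. Both kinds are unrelated to every node processed later in the stage, so they are only translated until it ends. This proves part 2.

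The same estimates show that the root is processed in stage $k$ with $r\le2^{1-k}$. Each endpoint of $I$ thus moves by at most $2(64/63)\sum_k2^{1-k}<5$ in total. This completes part 1.

For part 3, the window of $v(k,\sigma)$ initially lies within $7\varepsilon r<r/8$ of the center of its zone. The two windows created at $v$ are therefore disjoint, lie in the new $Z_v$, and miss the image of $f_*$. In particular, they miss the zones of all nodes still to be processed in this stage. Each later split of the stage translates them by outer branches, and places its own windows and its copied zones strictly between the two outer images. By induction, all windows of the nodes $v(k,\sigma)$ remain pairwise disjoint. □

### A.5 Proof of Proposition 3.5

We first prove the following claim about an arbitrary feasible solution.

**Claim.** *At any time from the end of stage $e$ onward, let $s$ be the current state and $w$ a current node whose last demand is $(e,\sigma)$. If $h_{\mu_w}(s)\le R_w^2$, then $y^{(e)}\in W(e,\sigma)$.*

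Every state $(y,z)$ satisfies $z\ge y^2$ by Lemma 3.2(3). At the end of stage $e$ we thus have $(y^{(e)}-\mu_w)^2\le h_{\mu_w}(s)\le R_w^2$, as required.

In any later split, a node with last demand $(e,\sigma)$ receives marker $f(\mu)$ and tolerance $\kappa R$ from a node with the same last demand, marker $\mu$ and tolerance $R$. Here $f$ is a branch of slope $\kappa$ whose domain contains $\mu$. By Lemma 3.2(2), the inequality $h_{f(\mu)}(s')\le\kappa^2R^2$ implies $h_\mu(s)\le R^2$. The claim follows by induction.

*Solutions of cost zero meet the demands.* Let $(e,\sigma)$ occur in $\pi_k$, and let $w$ be the prefix of $\pi_k$ that ends with it. Consider the moment just before $\pi_k$ is processed in stage $k+1$. A solution of cost zero uses only inner columns in that period. Its current state is therefore a convex combination of points $\langle p,q\rangle$ with $p,q\in Z_{\pi_k}\subseteq J_w$. By (1) and Lemma 3.4(2),

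$$h_{\mu_w}(s)\le|J_w|^2\le R_w^2.$$

The claim gives $y^{(e)}\in W(e,\sigma)$.

*Solutions of cost zero exist.* Let $\beta$ obey the demands, and fix $k$. Choose an ordering $w$ of $(1,\beta_1),\ldots,(k,\beta_k)$ that begins with $\pi_k$. Let $w^e$ be obtained from $w$ by deleting the demands with index above $e$. We construct a plan whose state at the end of stage $e\le k$ is $\langle p,p\rangle$, where $p$ is the midpoint of $Z_{w^e}$. This holds for $e=0$.

Write $w^e=v(e,\beta_e)v'$, so that $w^{e-1}=vv'$. During stage $e$, follow the midpoint of the zone of $vv'$ until $v$ is processed, and that of $w^e$ afterward. Use $f_*$ when a proper prefix of $v$ is processed, and $f_{\beta_e}$ when $v$ is processed. In every other split, the node being followed is unrelated to the node being processed, so use its outer branch. Lemma 3.2(1) makes these transitions feasible.

The list $\pi_{e-1}$ is a prefix of $w^e$ and has no demand with index $e$. It is therefore a prefix of $v$, and the plan uses an inner branch in the only period of stage $e$ that carries a cost. Also

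$$y^{(e)}\in Z_{w^e}\subseteq Z_{v(e,\beta_e)}\subseteq W(e,\beta_e).$$

Extend this plan to a point of $F_U$, and take a limit point as $k\to\infty$. The limit has cost zero and satisfies $y^{(e)}\in W(e,\beta_e)$ for all $e$. Costs are non-negative and an obeying sequence always exists, so the optimal solutions are exactly those of cost zero. □

### A.6 Proof of Lemma 4.2

Let $G(\pi,n)$ be the optimal set of the image of $C_m(\pi,n)$. All limits in this proof are taken along a fixed non-principal ultrafilter on the positive integers.

Let $\pi$ have length $j$. As $n_j\to\infty$, the presentation of $C_m(\pi,n)$ agrees on longer and longer initial segments with that of the program obtained by omitting the last demand. The same is true of their images. In Lemma 2.7, each bound and each condition depends on finitely many data. Consequently, any selection $x^n\in G(\pi,n)$ has a limit in $n_j$, and this limit is optimal for the image of the program with the last demand omitted. Define

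$$K_\pi=\Big\{\lim_{n_1}\cdots\lim_{n_j}x^n:\ x^n\in G(\pi,n)\Big\}.$$

These sets are non-empty and convex, and part 1 holds.

For part 2 we use the following theorem [13]. For a finite linear program with fixed matrix and costs, there is a constant $L$ with this property: if optimal solutions exist for right-hand sides $b$ and $b'$, then each optimal solution for $b$ is within $L\|b-b'\|$ of one for $b'$.

Let $x$ be the iterated limit of $x^n$. For large $n_1$, all the images share their first $T$ periods. The first $T$ periods of $x'$ form a cheapest plan among those ending in the state $s_T(x')=s_T(x)$. Hence there are cheapest plans ending in $s_T(x^n)$ that lie within $L\|s_T(x^n)-s_T(x)\|$ of it. Substituting them for the first $T$ periods of $x^n$ preserves optimality. The iterated limit of the modified solutions is $x'\oplus_Tx$.

For part 3, run the decoder on $C_m(\emptyset)$ and a description of $x\in K^{e,\sigma}$ until it prints the $e$th coordinate with error less than $2^{-i}$. It has read finitely many items. The inequalities in a description are strict, so the items read are valid throughout a neighborhood of $x$. That neighborhood contains points of $G(\pi,n)$ for some $\pi$ containing $(e,\sigma)$ and arbitrarily large $n_1$. The same finite input is thus part of a legitimate input whose correct output has $e$th coordinate $\sigma$. The printed number is within $2^{-i}$ of $\sigma$, and $i$ is arbitrary.

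By part 3, the compact sets $K^{e,0}$ and $K^{e,1}$ are disjoint. So there is $T_e$ such that no point of one agrees with a point of the other in the first $T_e$ periods. If part 4 failed, part 2 would produce such a pair.

For part 5, fix a description of the vertex $a$, and let $g_a$ be the output of the reverse procedure on $C_m(\emptyset)$. The vertex $a$ is also optimal for $C_m((e,a_e),n)$. The outputs for these programs converge to $g_a$ as $n\to\infty$, so $g_a\in K_{(e,a_e)}$. □

### A.7 Proof of Theorem 4.1

We need an elementary fact.

**Lemma A.1.** *Let $p_a$, $a\in\{0,1\}^j$, be points in an affine space of dimension less than $j$. Then, for some $e$, the convex hulls of $\{p_a:a_e=0\}$ and $\{p_a:a_e=1\}$ intersect.*

*Proof.* Otherwise there are affine functions $\phi_1,\ldots,\phi_j$ with $\phi_e(p_a)$ positive when $a_e=1$ and negative when $a_e=0$. Their linear parts are dependent, so some non-trivial combination $\sum_e\gamma_e\phi_e$ is constant. Choosing $a$ to match the signs of the $\gamma_e$ makes this constant positive. The opposite choice makes it negative. □

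*One state variable.* Let $m=\infty$ and $d=1$. Cover the compact set $K^{1,0}$ by finitely many open convex sets, say $N$ of them, each of which misses $K^{1,1}$ and restricts only finitely many coordinates. Choose $j$ with $2^j>2N$. Then choose $T\ge T_2,\ldots,T_{j+1}$ so large that all these coordinates belong to the first $T$ periods.

Consider the $2^j$ lists $\pi=((2,\sigma_2),\ldots,(j+1,\sigma_{j+1}))$. By Lemma 4.2(4), the intervals $s_T(K_\pi)$ are pairwise disjoint. Pick $x^\pi\in K_{\pi(1,0)}$ for each list. Three of these points lie in the same member $O$ of the cover. Let $\pi$ be the list whose interval is the middle one of the three, and pick $x\in K_{\pi(1,1)}$.

The state $s_T(x)$ lies between the states of the other two points. Hence a convex combination $x'\in O\cap G$ of those points has the same state as $x$. By Lemma 4.2(2), $x'\oplus_Tx$ belongs to $K^{1,1}$. It also belongs to $O$, a contradiction.

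*Reversible reductions.* Let $m=d+1$ and $T\ge T_1,\ldots,T_m$. Apply Lemma A.1 to the points $s_T(g_a)\in R^d$ from Lemma 4.2(5). It shows that $s_T(K_{(e,0)})$ meets $s_T(K_{(e,1)})$ for some $e$, contrary to Lemma 4.2(4).

*Affine reductions.* Let $m=d+1$, and let $\ell:G\to[0,1]^m$ be the affine map computed by the decoder on $C_m(\emptyset)$. It is continuous because each printed item depends on finitely many input items. Since $G$ is compact, $\ell$ is uniformly continuous. We prove by induction on $j$ that, if $\pi$ omits $j$ of the $m$ indices, then

$$\dim s_T(K_\pi)\ge j\quad\text{for all large }T.$$

Taking $j=m$ gives the contradiction $d\ge d+1$. The case $j=0$ is trivial. For $j\ge1$, there are two cases.

**Case 1:** *Two points $x,x'\in K_\pi$ agree from some period onward, but $\ell_e(x)\ne\ell_e(x')$ for an omitted index $e$.*

Take $T$ beyond that period. Suppose some $g\in K_{\pi(e,0)}$ has its state in the relative interior of $s_T(K_\pi)$. Then

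$$s_T(g)=\theta s_T(x)+(1-\theta)s_T(x'')$$

for some $x''\in K_\pi$ and $0<\theta\le1$. By Lemma 4.2(2), both

$$(\theta x+(1-\theta)x'')\oplus_Tg\qquad\text{and}\qquad(\theta x'+(1-\theta)x'')\oplus_Tg$$

belong to $K_{\pi(e,0)}$. They differ by $\theta(x-x')$, so $\ell_e$ takes different values on them. This contradicts Lemma 4.2(3).

Thus $s_T(K_{\pi(e,0)})$ is a convex subset of $s_T(K_\pi)$ that misses its relative interior, and so has smaller dimension. The inductive hypothesis for $\pi(e,0)$ completes this case.

**Case 2:** *No such pair exists.*

By Lemma 4.2(1) and (3), there are $2^j$ points of $K_\pi$ on which the omitted coordinates of $\ell$ take all zero-one patterns. Suppose $\dim s_T(K_\pi)<j$. Lemma A.1 then gives an omitted index $e$ and points $x',x\in K_\pi$ with the same state in period $T$, such that $\ell_e(x')=0$ and $\ell_e(x)=1$.

The point $x'\oplus_Tx$ lies in $K_\pi$ and agrees with $x$ after period $T$, so its value under $\ell_e$ is $1$. It also agrees with $x'$ through period $T$. Uniform continuity rules this out for all large $T$.

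Neither this proof nor that of Lemma 4.2 uses computability of the procedures. □

### A.8 Proof of Corollary 5.1

Let $\varphi_1,\varphi_2,\ldots$ be a standard enumeration of the partial computable functions. We use a theorem of Jockusch, Soare and Solovay; see [5, Chapter 2]. It states that condition 4 is equivalent to each of the following:

- $X$ computes a zero-one sequence $\beta$ with $\beta_e\ne\varphi_e(e)$ whenever $\varphi_e(e)$ is defined.
- $X$ computes an infinite path in every infinite computable binary tree.

Define $\pi^*$ as follows. At step $k$, for each $e\le k$ without a demand such that $\varphi_e(e)$ halts within $k$ steps, issue $(e,1)$ if the output is zero and $(e,0)$ otherwise.

Clearly condition 3 implies 1, and 1 implies 2. The decoding of $\beta_e$ in Theorem 3.6 needs only an approximation to $y^{(e)}$ in some optimal solution, which may depend on $e$. Hence 2 implies 4.

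Finally, take a program with a computable presentation, and apply the construction of Section A.2 to $F^*$. For each $k$, keep the boxes of depth $k$ that are not excluded at step $k$. They form an infinite computable binary tree, and every infinite path describes an optimal solution. Hence 4 implies 3. □

### A.9 Proof of Corollary 5.2

All states, inputs and outputs in (2) lie in $[-6,6]\times[-36,36]$. States have a non-negative second coordinate.

*Resource allocation.* The balance equations of the model in [8] are

$$\sum_ja_{ij}(t)x_j(t)+y_i(t)-y_i(t-1)-z_i(t)=b_i(t).$$

Here $x$ denotes activity levels, $y$ capacitated inventories with $y(0)=0$, and $z$ purchases. Allow no purchases and charge no holding costs. The first resource has supply one, cannot be stored, and is used at unit rate by all activities. Thus $x(t)$ plays the role of $\lambda$.

Write $\bar s=s+(6,0)$ for any point $s$ of the plane, and let $b=(37,37)$. The other four resources form two pairs that alternate in holding $\bar s_t$. Each pair has supply $b$ in every period.

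- In period $t$, the pair holding the old state has storage capacity zero. Activity $j$ uses $b+\overline{\mathrm{in}}_j$ of it. In period one, add $\bar s_0$ to its supply.
- The other pair has storage capacity $36$ per resource. Activity $j$ uses $b-\overline{\mathrm{out}}_j$ of it.

All usage coefficients are at least one, and the balance equations are exactly (2). Give an activity undiscounted revenue zero if its column carries a cost, and one otherwise. The optimal activity levels are then the optimal solutions of $U(\pi)$.

*Markov decision problems.* Choose a rational affine injection $\iota$ of $[-36,36]^2$ into the probability simplex on three states. Start with the distribution $\iota(s_0)$. In each period, let action $j$ lead from every state to the distribution $\iota(\mathrm{out}_j)$, at the cost of column $j$.

Let $\lambda_j$ be the total probability of taking action $j$ in that period. Require $\sum_j\lambda_j\,\iota(\mathrm{in}_j)$ to equal the current state distribution. Both vectors sum to one, so this amounts to two linear equations. The action probabilities of every feasible policy satisfy (2). Conversely, every solution of (2) is realized by taking action $j$ with probability $\lambda_j$ in every state. The costs agree. □
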